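# Exact Negative Selection Without Exact Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A negative selection algorithm (NSA) draws $n$ random detectors that tolerate a training set, and flags the inputs that they match. Useful values of $n$ are often exponential. Known methods reproduce the NSA's output in time polynomial in $\log n$ when detectors can be counted exactly. Textor constructed a detector type for which counting is #P-hard but sampling still gives an approximation. We strengthen this separation from approximation to exact simulation, and establish it for a natural type: $r$-contiguous detectors with positive selection. We also determine how far sampling goes in general. For self-reducible types, uniform samplers always give a simulation with error $2^{-k}$ in expected time polynomial in $k$ and $\log n$. They give an exact simulation if and only if matching probabilities have efficiently computable upper bounds that never fail and are usually tight up to a polynomial factor. This condition holds for all such types if and only if promise-BPP equals promise-RP.

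## 1 Introduction

A vertebrate produces its T cell receptors at random, so some of them recognize the body's own molecules. In the thymus, young T cells therefore pass two tests. *Positive selection* keeps the cells whose receptors bind the host's presenting molecules well enough to be useful, and *negative selection* removes those that react strongly to self. The survivors can recognize foreign material without ever having seen any. Forrest et al. [1] turned the second test into a method for anomaly detection, the *negative selection algorithm* (NSA).

Formally, the data come from a universe $\mathcal U$ and the detectors from a set $\mathcal P$ of patterns, each of which *matches* some elements of $\mathcal U$. These ingredients form a *detector type*. For *$r$-contiguous detectors*, $\mathcal U=\mathcal P=\Sigma^L$, and a match is an agreement in $r$ consecutive positions. For *Boolean monomials*, $\mathcal U=\{0,1\}^L$ and $\mathcal P=\{0,1,*\}^L$, and a match is an agreement in all positions where the pattern is not $*$.

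```
NSA(S, M, n)       S: training set, M: elements to classify
1  for i = 1, ..., n do
2      repeat draw π_i uniformly from P
3      until π_i matches no element of S
4  for each x in M do
5      label x with +1 if some π_i matches x, and with −1 if none does
```

**Fig. 1.** The NSA, with detectors drawn with replacement as in [2].

All elements of $M$ in Fig. 1 are tested against the same detectors, so their labels are dependent. Our goal is to draw the whole vector of labels from its correct distribution without generating the $n$ detectors.

## 2 Related Work and Our Contribution

Elberfeld and Textor [3] made negative selection with $r$-contiguous detectors efficient by compressing detector sets. Liśkiewicz and Textor [4] showed how to simulate the NSA when the probability that a surviving detector matches a given element, the *detector sampling distance*, can be computed exactly. They also found types for which this computation is infeasible. Later work extended compression to positive selection and to weighted repertoires [5,6]. These methods still count exactly, and their efficiency depends on having small automata.

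The work closest to ours is Textor's [2], which replaces counting by sampling. Under a self-reducibility assumption, uniform samplers give a fully polynomial randomized approximation scheme (FPRAS) for the sampling distance. The main theorem of [2] exhibits a type, built from graph colorings, that has such samplers although its sampling distance is #P-hard. The resulting guarantee concerns one element of $M$ at a time, and accuracy $\epsilon$ costs time polynomial in $1/\epsilon$.

We show that #P-hardness need not cause any loss of accuracy. For $r$-contiguous detectors with positive selection, the sampling distance is #P-hard, yet the joint output of the NSA can be sampled exactly for every input. This follows from a necessary and sufficient condition for exact simulation that applies to all types satisfying the assumptions of [2]. Without that condition, we still obtain error $\epsilon$ in time polynomial in $\log(1/\epsilon)$. For Boolean monomials, the condition leads to a sharp tractability threshold.

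General conversions to exact sampling were given by Jerrum, Valiant and Vazirani [7] and by Göbel et al. [8]. They do not settle our problem, because the NSA has outcomes of doubly exponentially small probability. For example, the time bound in [8, Theorem 1] grows with the logarithm of the inverse of the smallest probability. We show that these rare outcomes are a real obstacle.

Several of our tools come from the theory of *Bernoulli factories*, which transform coins of unknown bias [9]. Lemma 1 uses the two-coin algorithm [10] and the cascading construction of Stumpf-Fétizon and Gonçalves [11]. Lemma 2 adapts the random walk methods of Nacu and Peres [12] and Huber [13]. Proposition 2 is a time-bounded form of the observation that a single finite run bounds an output probability from below, as used by Keane and O'Brien [9] and Duvignau [14]. The deterministic counting algorithms in our applications are also known, and are cited where they are used.

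## 3 Our Approach

Algorithms use fair random bits, and bounds on expected time hold for every input. Logarithms have base 2, $[1,n]=\{1,\dots,n\}$, and "u.a.r." means uniformly at random. Parameters of a detector type $\mathcal D$, such as $L$ (in unary) and $r$, belong to the input. Matching is decidable in polynomial time, and $|\mathcal P|\le 2^\ell$, where $\ell$ is a sufficiently large polynomial in the input size.

For finite $T\subseteq\mathcal U$, let $\mathcal D[T]$ be the set of patterns that match no element of $T$. Let $\mathcal D[T,x]$ consist of those members of $\mathcal D[T]$ that match $x$. If $\mathcal D[T]\ne\emptyset$, the sampling distance is

$$\Delta(T,x)=\frac{|\mathcal D[T,x]|}{|\mathcal D[T]|}.$$

It is either $0$ or at least $2^{-\ell}$. We drop the arguments when they are clear. The result that we improve is the following.

**Theorem 1 (Textor [2, Theorem 2]).** *For some detector type, $\Delta$ is #P-hard to compute, while $\mathcal D[T]$ and $\mathcal D[T,x]$ can be sampled u.a.r. in expected polynomial time and $\Delta$ has an FPRAS.*

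A *simulator* receives $(S,M,n)$ with $n\ge1$ written **in binary**. If $\mathcal D[S]=\emptyset$, it reports this, and otherwise it labels $M$. It is *exact* if it runs in expected polynomial time and its vector of labels has precisely the same distribution as in Fig. 1. We study simulators by means of two properties.

**Definition 1.** *A type is* samplable *if the following holds for $X=\mathcal D[T]$ and $X=\mathcal D[T,x]$. Emptiness of $X$ is decidable without error in expected polynomial time. A nonempty $X$ is the root of a tree of nonempty sets, in which children partition their parent and leaves are singletons. The depth, the degrees and the lengths of node names are at most $\ell$. Given the input and the name of a node $Y$, one can in expected polynomial time draw an element of $Y$ u.a.r., recognize whether $Y$ is a leaf, and, if it is not, name the child containing a given element.*

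The usual tree groups patterns by their prefixes. Definition 1 covers the assumptions of [2, Proposition 2], namely self-reducibility and uniform samplers, which we understand to report empty sets. Indeed, self-reducibility [7] identifies the solutions having a given prefix with the solutions of another instance, to which the samplers apply.

**Definition 2.** *A* safe bound *is an expected polynomial time algorithm that, given $(T,x)$ with $\Delta>0$, outputs a rational $u$ such that $u\ge\Delta$ always, and $u\le g\Delta$ with probability at least $1/2$. Here $g$ is a fixed polynomial in the input size.*

By capping at $1$ and rounding up, we may assume that $u$ is a power of two in $[2^{-\ell},1]$. A safe bound can be far less accurate than an FPRAS, but it must never underestimate. A deterministic approximation scheme (FPTAS) supplies both properties.

**Proposition 1.** *Let the patterns be strings of length $L$ over an explicitly given alphabet. Write $X_\sigma$ for the members of $X$ with prefix $\sigma$. Suppose that $|X_\sigma|$ has an FPTAS for $X=\mathcal D[T]$ and $X=\mathcal D[T,x]$. Then $\mathcal D$ is samplable and has a safe bound, and $\Delta$ has an FPTAS.*

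*Proof.* Dividing the estimates for the empty prefix gives an FPTAS for $\Delta$, and hence a safe bound. For sampling we use the rejection method of [7]. Compute estimates with $|X_\sigma|\le Z(\sigma)\le(1+1/L)|X_\sigma|$. These also decide emptiness. Starting from a nonempty $X_\sigma$, append letters one at a time, with probabilities proportional to the estimates for the extended prefixes. This proposes each $\pi\in X_\sigma$ with a known probability

$$q(\pi)\ge\frac{(1+1/L)^{-L}}{|X_\sigma|}\ge\frac1{3Z(\sigma)}.$$

Accept with probability $1/(3Z(\sigma)q(\pi))$, and otherwise start again. The result is uniform, and each attempt succeeds with probability at least $1/6$. □

The next proposition explains why safe bounds matter. It holds for every detector type.

**Proposition 2.** *A type that has an exact simulator has a safe bound.*

*Proof.* Let $t$ be a polynomial bound on the expected time of the simulator on the inputs $(T,\{x\},2^j)$, $0\le j\le\ell$. Run it for $8t$ steps on each of them. If the run for $j$ finishes with label $-1$, then this run alone has probability at least $2^{-8t}$. Exactness implies

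$$2^{-8t}\le(1-\Delta)^{2^j}\le e^{-2^j\Delta},\qquad\text{so}\qquad \Delta\le 8t\,2^{-j}.$$

Let $u$ be the minimum of $1$ and all bounds obtained in this way. Then $u\ge\Delta$ always. If $\Delta>1/4$, we have $u<4\Delta$. Otherwise some $j$ satisfies $1/8<2^j\Delta\le1/4$. For this $j$, the label $-1$ has probability at least $3/4$, and the run is interrupted with probability at most $1/8$. Thus $u\le64t\Delta$ with probability at least $5/8$. □

Our main example adds positive selection to $r$-contiguous detectors. Models of the thymus commonly impose a threshold on an additive binding score [15], and we use the simplest such rule. Given nonnegative integer energies $w(i,a)$ and a threshold $\theta$, all in binary, the type PSC has $r$-contiguous matching and

$$\mathcal U=\Sigma^L,\qquad \mathcal P=\Big\{\pi\in\Sigma^L:\ \sum_{i=1}^L w(i,\pi_i)\le\theta\Big\}.$$

Finally, prBPP and prRP are the classes of promise problems solvable in randomized polynomial time with two-sided and one-sided error, respectively.

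**Theorem 2 (Main Theorem).**

1. *For PSC, computing $\Delta$ is #P-hard, even for $|\Sigma|=4$, $r=2$, and a fixed choice of $w$ and $\theta$ for each $L$. Nevertheless, for arbitrary parameters, PSC is samplable, $\Delta$ has an FPTAS, and there is an exact simulator.*
2. *A samplable type has an exact simulator if and only if it has a safe bound.*
3. *Every samplable type has a simulator that, given $k$, has total variation error at most $2^{-k}$ and runs in expected time polynomial in $k$ and the input size.*
4. *All samplable types have exact simulators if and only if* $\mathrm{prBPP}=\mathrm{prRP}$.

Part 1 implies Theorem 1. Part 4 shows what it would take to remove the safe bound from Part 2. The equality $\mathrm{prBPP}=\mathrm{prRP}$ implies $\mathrm{BPP}=\mathrm{ZPP}$ and $\mathrm{MA}=\mathrm{NP}$, and the latter implies $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$ [16].

The simulators that we construct also work online. Each element of $M$ may be chosen after seeing the earlier answers, and each label $+1$ comes with the first matching detector and its index.

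For Boolean monomials, call an input *$d$-sparse* if, at each position, all but at most $d$ of its strings carry the same bit.

**Corollary 1.** *For Boolean monomials on $d$-sparse inputs, computing $\Delta$ is #P-hard if $d\ge3$, and there is an exact simulator if $d\le5$. If $d\ge6$, no expected polynomial time simulator has total variation error at most $1/10$, unless* $\mathrm{NP}=\mathrm{RP}$.

## 4 Proof of the Main Theorem

Three lemmas will let us draw the index of the first matching detector without knowing $\Delta$. A coin has *odds* $z$ if it shows heads with probability $z/(1+z)$. We repeatedly use Wald's identity: if independent, identically distributed rounds are repeated until a stopping rule applies, the expected total cost is the expected number of rounds times the expected cost of one round.

**Lemma 1 (A Coin for the Sampling Distance).** *Let $\mathcal D$ be samplable. Given $(T,x)$ with $\Delta>0$ and a rational $a>0$, one can flip a coin with odds exactly $a\Delta$ in expected polynomial time.*

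*Proof.* Descend the tree of $\mathcal D[T]$ by drawing an element of the current node u.a.r. and moving to the child that contains it. Let $p_1,p_2,\dots$ be the ratios of child size to parent size along the path. Obtain $p'_1,p'_2,\dots$ in the same way from $\mathcal D[T,x]$. Both paths end in singletons, so

$$\Delta=\frac{\prod_i p_i}{\prod_i p'_i}.$$

Given the current node, the expected reciprocal of the next ratio is the number of its children. Hence the sum $H$ of the reciprocals of all the ratios satisfies $\mathbb E H\le2\ell^2$.

Fix the paths. For each ratio $p$ we can run a trial with success probability $p$, by sampling from the parent and testing membership in the child. We use two operations.

*Scaling* [10]. Given a rational $c>0$, repeat the following round. With probability $1/(1+c)$, return tails. Otherwise run a trial, and return heads if it succeeds. The result has odds $cp$, and the expected number of rounds is $(1+c)/(1+cp)\le1/p$.

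*Merging* [11]. Flip two coins until they agree, and return the common outcome. This multiplies their odds. If either coin has odds in $[1/W,W]$, the expected number of rounds is at most $1+W$.

Let $K$ be the least power of two with $K\ge2\ell$, and put $Q=2^{(\ell K+2)(1+\log K)}$. For each ratio $p$, count the number $N$ of trials needed for $R$ successes, and set $c=\min(N/R,2^\ell)$. By the Chernoff bound, some $R=O(K^2\log(KQ))$ ensures that, with probability at least $1-1/Q$,

$$2^{-1/K}\le cp\le2^{1/K}\quad\text{for all the ratios.}\tag{1}$$

This $R$ is polynomial, and the estimates cost $RH$ trials in expectation.

Using fresh trials, scaling now gives coins with odds $c_ip_i$. With heads and tails exchanged, it also gives coins with odds $1/(c'_ip'_i)$. Add fair coins until there are $K$ coins, and merge them along a complete binary tree. The root has odds $C\Delta$, where $C=\prod_i c_i/\prod_i c'_i$ is a known rational of polynomial length. Finally, merge the root with a coin of odds $a/C$. The result has odds exactly $a\Delta$, whether or not (1) holds.

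It remains to bound the time. If (1) holds, every coin in the binary tree has odds in $[1/2,2]$. Every merge, including the final one, then flips its inputs at most 6 times in expectation. So at most $6^{1+\log K}\le6K^3$ flips of leaf coins are expected.

Even if (1) fails, we have $1\le c\le2^\ell$ and $2^{-\ell}\le p\le1$. All odds in the tree therefore lie in $[2^{-\ell K},2^{\ell K}]$, and the same argument bounds the expected number of leaf flips by $Q$. Averaging over the estimates gives at most $6K^3+1$ leaf flips, each costing at most $H$ trials in expectation. The total cost is linear in $H$, so averaging over the paths gives a polynomial. □

**Lemma 2 (Turning Odds into a Probability).** *Let $\rho>0$. Suppose that for each rational $\beta\in[1,2]$, a coin with odds $\beta\rho$ can be flipped in expected time $t\ge1$ times a fixed polynomial in the length of $\beta$. Then in expected time $O(t)$ one can flip a coin whose probability of heads is at least $\rho/(1+\rho)$, and is exactly $\rho$ if $\rho\le1/2$.*

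*Proof.* Put $\beta_j=2j/(j+1)$ and $h_j=(j+1)^2$, so that $\beta_j/\beta_{j+1}=1-1/h_j$. Start with $i=1$, and run stages $j=1,2,\dots$ as follows. While $0<i<h_j$, flip a coin with odds $\beta_j\rho$, decreasing $i$ by one on heads and increasing it by one on tails. If $i$ reaches $0$, return heads. If $i$ reaches $h_j$, proceed to the next stage with probability $(1-1/h_j)^{h_j}$, and otherwise return tails.

Stage $j$ is reached with probability at most $e^{1-j}$. Depending on the direction of the drift, either $i^2$ or $(h_j-i)^2$ grows by at least one in expectation at every step. The stage therefore takes at most $h_j^2$ steps in expectation, whatever $\rho$ is. Summing over $j$ proves the time bound. The very first flip returns heads with probability $\rho/(1+\rho)$.

Let $V=(\beta_j\rho)^i$ during stage $j$. After termination, let $V=1$ for heads and $V=0$ for tails. A step of the walk preserves $V$ in expectation, because for $z=\beta_j\rho$,

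$$\frac z{1+z}\,z^{i-1}+\frac1{1+z}\,z^{i+1}=z^i.$$

So does the end of a stage, since $(\beta_j/\beta_{j+1})^{h_j}(\beta_{j+1}\rho)^{h_j}=(\beta_j\rho)^{h_j}$. If $\rho\le1/2$, then $V$ is a martingale with values in $[0,1]$. By optional stopping, the probability of heads equals its initial value $\rho$. □

**Lemma 3 (Waiting for the First Match).** *Let $\mathcal D$ be samplable. Given $(T,x)$ with $\Delta>0$, an integer $n$, and a power of two $u\in[2^{-\ell},1]$, one can generate an integer in $[1,n+1]$ in expected time $1+u/\Delta$ times a polynomial. If $u\ge\Delta$, this integer is distributed as $\min(G,n+1)$, where $G\ge1$ is geometric with parameter $\Delta$.*

*Proof.* If $u\ge1/2$, count draws from $\mathcal D[T]$ until one matches $x$, stopping at $n+1$. At most $1/\Delta\le2u/\Delta$ draws are expected.

Otherwise put $\rho=\Delta/(2u)$. Lemma 1, with $a=\beta/(2u)$, provides the coins required by Lemma 2. Start a counter at $0$. In each round, add a geometric variable with parameter $2u$ to the counter, and flip the coin of Lemma 2. Stop on heads or when the counter exceeds $n$, and return the counter capped at $n+1$. A geometric variable with a known parameter $2^{-j}$ can be generated exactly in expected time polynomial in $j$ [17]. The expected number of rounds is at most $(1+\rho)/\rho=1+2u/\Delta$.

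If $u\ge\Delta$, then $\rho\le1/2$, and the coin shows heads with probability $\rho$. The procedure then amounts to marking each positive integer independently with probability $2u$, keeping each mark independently with probability $\rho$, and finding the first mark that is kept. Each integer carries a kept mark independently with probability $2u\rho=\Delta$, as required. □

*Proof (Theorem 2).* We first reduce the joint output of the NSA to waiting times. We then prove Parts 2, 3, 1 and 4, in this order.

**Step 1.** Assume $\mathcal D[S]\ne\emptyset$, which we can test. The detectors $\pi_1,\dots,\pi_n$ of Fig. 1 are independent and uniform on $\mathcal D[S]$. Treat the elements of $M$ as successive queries. Let $J(x)$ be the least index of a detector that matches $x$, with $J(x)=n+1$ if there is none. The answer to $x$ consists of $J(x)$ and, if $J(x)\le n$, the detector $\pi_{J(x)}$. We call this detector and its index *revealed*.

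Fix a possible sequence of earlier answers. These answers occur precisely when the revealed detectors have the stated values and every other $\pi_i$ belongs to $\mathcal D[T_i]$, where

$$T_i=S\cup\{y:\ y\text{ is an earlier query with }J(y)>i\}.$$

Each of these conditions concerns a single detector. Given the answers, the unrevealed detectors are therefore independent, and $\pi_i$ is uniform on $\mathcal D[T_i]$. The revealed indices cut the rest of $[1,n]$ into at most $|M|$ intervals, and $T_i$ is constant on each.

To answer a new query $x$, scan the revealed indices and the intervals from left to right until a match is found. Test a revealed detector directly. For an interval $I$ with set $T$, skip $I$ if $\mathcal D[T,x]=\emptyset$. Otherwise draw a geometric variable $G$ with parameter $\Delta(T,x)$, capped at $n+1$. If $G>|I|$, move on. If $G\le|I|$, answer with the $G$-th index of $I$ and a detector drawn u.a.r. from $\mathcal D[T,x]$. If the scan ends without a match, answer $n+1$.

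By the conditional independence just shown, each answer has the correct distribution given the earlier ones. Hence the joint distribution is correct, also for adaptively chosen queries. The procedure uses at most $|M|^2$ geometric variables, always with $T\cup\{x\}\subseteq S\cup M$. All its other work takes expected polynomial time.

**Step 2.** Suppose that there is a safe bound. Whenever Step 1 needs a geometric variable, run the safe bound $\ell$ times and pass the smallest result $u$ to Lemma 3. Then $u\ge\Delta$ always, and

$$\mathbb E[u/\Delta]\le g+2^{-\ell}\cdot2^\ell=g+1.$$

This gives an exact simulator. Together with Proposition 2, it proves Part 2.

**Step 3.** Without a safe bound, we obtain $u$ from Lemma 1. Given $\kappa\ge\ell$, take the majority of $O(\kappa)$ flips with odds $2^j\Delta$ for each $j=0,\dots,\ell+1$. With probability at least $1-2^{-\kappa}$, the majority is tails for all $j$ with $2^j\Delta\le1/2$, and heads for all $j$ with $2^j\Delta\ge2$. Let $j$ be the first index whose majority is heads, or $\ell+1$ if there is none, and put $u=\min(1,2^{2-j})$. In the event just described, $1/2<2^j\Delta<4$. Therefore

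$$\Pr[\Delta\le u\le8\Delta]\ge1-2^{-\kappa}\qquad\text{and}\qquad\mathbb E[u/\Delta]\le9.\tag{2}$$

Use a fresh such $u$, with $\kappa=k+\ell+2\lceil\log|M|\rceil$, for each call to Lemma 3. The time bound of that lemma also holds when $u<\Delta$, so each call takes expected polynomial time. Each call can be coupled with a correct one so that they differ with probability at most $2^{-\kappa}$. A union bound over the at most $|M|^2$ calls proves Part 3.

**Step 4.** We now verify the hypothesis of Proposition 1 for PSC, using an automaton of the kind familiar from [3,5]. For a string $\sigma$ of length $j\le L$ and $s\in T\cup\{x\}$, let $\lambda_s$ be the length of the longest common suffix of $\sigma$ and $s_1\cdots s_j$. The *state* of $\sigma$ consists of $j$, the vector $(\lambda_s)$, and a flag recording whether $\lambda_x$ has reached $r$ for some prefix of $\sigma$. Appending a letter either increments or resets each $\lambda_s$, so the state and the letter determine the next state.

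If $s^*$ maximizes $\lambda_s$, then the pair $(s^*,\lambda_{s^*})$ determines the last $\lambda_{s^*}$ letters of $\sigma$, and hence the whole vector. There are thus at most $2(|T|+1)(L+1)$ states for each $j$, and the layered graph of states can be built in polynomial time.

Delete the states with $\lambda_s\ge r$ for some $s\in T$. For $X=\mathcal D[T,x]$, also delete the states in the last layer whose flag is not set. (For $X=\mathcal D[T]$, the choice of $x$ is irrelevant.) Give weight $w(j,a)$ to each edge that appends the letter $a$ at position $j$. If the path of $\sigma$ meets a deleted state, then $X_\sigma=\emptyset$. Otherwise $|X_\sigma|$ is the number of paths from the state of $\sigma$ to the last layer whose weight is at most $\theta$ minus the weight of $\sigma$.

Mihalák, Šrámek and Widmayer [18, Theorem 2] give an FPTAS for the number of source-to-sink paths of weight at most a given threshold in an acyclic digraph with positive weights. It applies after we add a sink, subdivide all edges, and raise all weights by one. All the paths have the same number of edges, so this only shifts the threshold. Proposition 1 and Part 2 now give the algorithmic claims of Part 1.

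For hardness, fix $\Sigma=\{0,1,\square,\#\}$ and $r=2$. With $b=\lfloor\sqrt L\rfloor$, put $w(i,1)=2^{(i-1)\bmod b}$ and $\theta=2^b-1$, and let all other energies be zero. We reduce from the #P-hard problem of counting knapsack solutions (see [19]): given positive integers $a_1,\dots,a_q,B$, find the number $Z$ of sets $I\subseteq[1,q]$ with $\sum_{i\in I}a_i\le B$.

Take the least $b\ge q+2$ such that all these integers are below $2^b$, and let $L=b^2$. Divide strings into $b$ blocks of length $b$. Write $\langle a\rangle$ for the $b$ binary digits of $a$, least significant first, so that the block $\langle a\rangle$ has energy $a$. Call a string *regular* if

- block $i$ is $\langle a_i\rangle$ or $\square^b$, for each $i\le q$;
- block $q+1$ is $\langle B\rangle$ or $\square^b$;
- block $q+2$ is $\langle\theta-B\rangle$, and all later blocks are $\square^b$.

A pair of letters is *allowed* at $j$ if some regular string has it in positions $j,j+1$. Allowed pairs never contain $\#$, and inside a block they never mix a digit with $\square$. Consequently, a string is regular if and only if all its pairs are allowed.

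For each $j$ and each pair not allowed at $j$, put into $S$ the string that has this pair in positions $j,j+1$ and $\#$ elsewhere. Such a string has no allowed pair at all. Thus $\mathcal D[S]$ consists exactly of the regular strings of energy at most $\theta$. Of these, $Z$ have $\square^b$ in block $q+1$. Exactly one has $\langle B\rangle$ there, because the $a_i$ are positive.

As in [2], we finish by isolating a single detector. Let $x$ have the first two digits of $\langle B\rangle$ at the start of block $q+1$, and $\#$ elsewhere. Then $\Delta(S,x)=1/(Z+1)$, which proves Part 1.

**Step 5.** Assume $\mathrm{prBPP}=\mathrm{prRP}$, and let $\mathcal D$ be samplable. Consider the promise problem on triples $(T,x,j)$ with $1\le j\le\ell$ whose yes-instances satisfy $0<\Delta\le2^{-j-3}$ and whose no-instances satisfy $\Delta>2^{-j}$. By (2), it is in prBPP: test whether $u\le2^{-j}$, and cut off long runs. Hence some polynomial time algorithm never accepts a no-instance, and accepts each yes-instance with probability at least $1/2$.

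Run this algorithm for every $j$. Output $2^{-j}$ for the largest accepted $j$, or $1$ if none is accepted. The output is always at least $\Delta$. If $\Delta>1/16$, it is below $16\Delta$. Otherwise the same holds whenever the largest $j$ that gives a yes-instance is accepted. We have obtained a safe bound, and Part 2 gives an exact simulator.

For the converse, we define a type whose parameter is a Boolean circuit $C$ with $m$ inputs and description length $t\ge m$. The universe has a single element $x$. The patterns are the bit strings $y_1b_1\cdots y_tb_tz$ with $y_i\in\{0,1\}^m$ and $b_i,z\in\{0,1\}$. A block $y_ib_i$ is *good* if $b_i=1$ or $C(y_i)=1$. A pattern matches $x$ if all its blocks are good and $z=1$.

This type is samplable with prefix trees. The only nonempty root sets are the set of all patterns, the set of nonmatching patterns, and the set of matching patterns. The first is trivial. For the second, at least half of the completions of any proper prefix have $z=0$, so rejection sampling works. For the third, check the completed blocks, set $z=1$, and complete each remaining block separately by rejection sampling. Each attempt succeeds with probability at least $1/2$, because the last bit of the block is still free. Prefixes of full length are checked directly.

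If all samplable types have exact simulators, this type has a safe bound by Proposition 2. Let $p$ be the fraction of inputs that $C$ accepts. Then

$$\Delta(\emptyset,x)=\frac12\Big(\frac{1+p}2\Big)^t.$$

Pad $C$ so that $(5/4)^t$ exceeds the polynomial $g$ of Definition 2. Run the safe bound, and accept if $u<\frac12(5/6)^t$. If $p\ge2/3$, we never accept. If $p\le1/3$, then with probability at least $1/2$ we have $u\le\frac g2(2/3)^t<\frac12(5/6)^t$. Cutting off long runs and repeating shows that distinguishing $p\le1/3$ from $p\ge2/3$ is in prRP. Every problem in prBPP reduces to this one, by taking for $C$ the circuit that reads the algorithm's random bits and outputs $1$ on rejection. This proves Part 4. □

For the fixed parameters in Step 4, compression by deterministic automata also fails unconditionally. If $0\le a<a'\le\theta$, the suffix $\langle\theta-a\rangle\square\cdots\square$ completes $\langle a\rangle$ to a member of $\mathcal P$, but does not complete $\langle a'\rangle$. Hence, for $L=b^2\ge4$, an automaton for $\mathcal D[\emptyset]$ already needs $2^{\sqrt L}$ states.

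*Proof (Corollary 1).* We use three published results.

- There is an FPTAS for counting the satisfying assignments of a monotone CNF formula in which each variable occurs at most five times (Liu and Lu [20]).
- Counting independent sets in graphs of maximum degree three is #P-hard (Greenhill [21]).
- For maximum degree six, counting independent sets has no FPRAS unless $\mathrm{NP}=\mathrm{RP}$ (Sly [22]).

After exchanging $0$ and $1$ at suitable positions, at most $d$ input strings have a $1$ at any given position. Step 1 only uses pairs $(T,x)$ made up of input strings, so it suffices to apply Proposition 1 to these.

The members of $X_\sigma$ that contain a $1$ can be counted exactly. Group them by the position $i$ of their first $1$. Such a pattern can only match strings of $T$ that have a $1$ at $i$, and there are at most $d$ of these. For each subset of these strings, count the patterns with prefix $\sigma$ and first $1$ at $i$ that match the whole subset, and also $x$ if required. This count is a product over positions. Inclusion–exclusion with at most $2^d$ terms then gives the size of the group.

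A pattern in $\{0,*\}^L$ avoids $s$ precisely when it has a $0$ at some position where $s$ has a $1$. These conditions form a monotone CNF formula in which each variable occurs at most $d$ times. Prescribing a prefix or a match with $x$ only fixes variables, which preserves this form. For $d\le5$, the result of [20] thus gives an FPTAS for $|X_\sigma|$, and Step 2 gives an exact simulator.

For hardness, take a graph on $[1,L]$, $L\ge3$, with maximum degree at most $d$ and with $Z$ independent sets. Let $S$ consist of the indicator strings of its edges, and let $x=0^L$. This input is $d$-sparse. The members of $\mathcal D[S,x]$ are the patterns in $\{0,*\}^L$ whose stars form an independent set. Therefore $\Delta=Z/(Z+R)$, where $R$ is the number of members of $\mathcal D[S]$ that contain a $1$. We have just seen how to compute $R$, and $R>0$ because $1^L\in\mathcal D[S]$. So $\Delta$ determines $Z$, and [21] applies for $d=3$.

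Finally, let $d=6$, and suppose that a simulator has error at most $1/10$. It labels $x$ with $+1$ with probability at most $0.35$ if $n\Delta\le1/4$, and at least $0.65$ if $n\Delta\ge2$. Majority votes for $n=1,2,4,\dots,2^{\ell+1}$ determine $\Delta$ within a constant factor with high probability, as in Step 3. Each of the at most $3L$ strings of $S$ is matched by $2^L$ patterns, so $3^L/2\le|\mathcal D[S]|\le3^L$ for large $L$. We thus obtain $Z$ within a constant factor. Applying this to $\Theta(1/\epsilon)$ disjoint copies of the graph and taking the corresponding root gives an FPRAS for $Z$. By [22], $\mathrm{NP}=\mathrm{RP}$. □

## 5 Outlook

Exact counting is unnecessary for simulating negative selection exactly. For samplable types, what is needed is a crude upper bound on the sampling distance that never fails. We have only shown that our simulators run in expected polynomial time. Their exponents are large, and practical use would require further work.

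Textor [2] asked whether a certain Markov chain on Boolean monomials mixes rapidly. On the graph instances in the proof of Corollary 1, that chain is the Glauber dynamics on independent sets. Dyer, Frieze and Jerrum [23] proved that this dynamics needs exponential time on some graphs of maximum degree six, so the answer is negative. Corollary 1 identifies the degree of sparsity up to which monomials can nevertheless be simulated.

By Part 4 of Theorem 2, a general construction of safe bounds would be a major derandomization result. Individual types may be easier, and we close with one of them.

**Open Problem.** Let the patterns be the orderings of $[1,L]$, and let an ordering match a pair $(a,b)$ of distinct elements if it places $b$ before $a$. Each nonempty $\mathcal D[T]$ or $\mathcal D[T,x]$ is the set of linear extensions of a partial order. Huber's exact sampler for linear extensions [24] makes this type samplable, so it can be simulated with error $2^{-k}$. Does it have a safe bound, and hence an exact simulator?
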